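# Smooth shapes that can be deformed without changing their interpoint distance distribution are dense in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solid body is often summarized by the distribution of the distance between two independent uniform points in it. The classical examples of different bodies with the same distribution are obtained by rearranging pieces attached to a very symmetric figure, so one might hope that the ambiguity disappears away from such figures. We show that in dimension $d\ge3$ it does not. Every $C^\infty$ neighbourhood of every bounded connected smooth domain contains a continuous, infinite-dimensional family of pairwise non-similar smooth domains with exactly the same interpoint distance distribution. The members of the family can also be required to share any finite list of continuously differentiable shape features. In particular, every convex body in $\mathbb R^d$, $d\geq3$, is approximated by infinite-dimensional families of smooth convex bodies with a common chord length distribution.

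*Keywords:* Chord length distribution, Identifiability, Interpoint distance, Paralinearization, Shape analysis.

## 1. Introduction

For a compact set $K\subset\mathbb R^d$ with volume $\mu(K)>0$, let $Y_K=|X_1-X_2|$, where $X_1,X_2$ are independent and uniform on $K$. The law of $Y_K$ is invariant under isometries and easy to simulate. Berrendero et al. (2016) use it to turn shape classification into a problem about density functions. They ask on which classes of sets this law identifies the shape, and prove that, under a geometric condition, it separates planar sets of different areas. They also point out that their objects, fish otoliths, are really three-dimensional.

We study their identifiability problem for solids. We prove that, for $d\ge3$, no class of smooth bodies with non-empty interior is identifiable, even up to countably many alternatives.

*Related literature*

Distance distributions were popularized as descriptors of three-dimensional objects by Osada et al. (2002). For convex bodies the problem goes back to Blaschke, who asked whether the chord length distribution determines the body. Mallows and Clark (1970) gave a counterexample by attaching triangles to a regular octagon in two ways. Mémoli and Needham (2022) adapted this construction to distances between boundary points.

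On the positive side, Waksman (1985) and O'Hara (2026) proved uniqueness within generic classes of convex and of general polygons, respectively. Boutin and Kemper (2004) did so for generic finite sets. We know of no earlier result giving even two non-congruent bodies with the same distance distribution near an arbitrary body.

Our proof borrows three ideas. Making a perturbation readable through its interference with a fixed reference is the principle of holography (Gabor, 1948). The distinction between visible and invisible singularities is familiar in tomography (Quinto, 1993). The use of the paralinearization of Bony (1981) in place of a Nash–Moser iteration is due to Hörmander (1990); see also Alazard and Shao (2023).

*The purpose and contents of this paper*

Section 2 states the main result. Section 3 finds directions in which oscillations of the boundary are, to first order, invisible in the law of $Y_K$. Section 4 expands this law to second order. Section 5 inverts the leading terms of the expansion and completes the proof. Section 6 discusses the scope of the result.

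## 2. The space of shapes and the main result

Throughout, $d\ge3$ and $n=d-1$. Let $\mathcal C$ be the family of closures of bounded connected open subsets of $\mathbb R^d$ with $C^\infty$ boundary. A neighbourhood of $K_0\in\mathcal C$ consists of the bodies bounded by embeddings of $\partial K_0$ that are $C^\infty$-close to the inclusion. A *shape* is a similarity class.

A *feature* is a real function of the body which, as a function of the embedding, is the restriction of a $C^1$ function on an open subset of $C^j(\partial K_0,\mathbb R^d)$ for some $j$. Volume, surface area and moments are examples.

**Theorem 1.** *Let $d\ge3$, let $\mathcal U$ be a neighbourhood of a body $K_0\in\mathcal C$, and let finitely many features be given on $\mathcal U$. There is a continuous map $u\mapsto K_u$ from the open unit ball of $\ell^2$ into $\mathcal U$ such that:*

*(a) the law of $Y_{K_u}$, the volume of $K_u$ and the given features do not depend on $u$;*

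*(b) $K_u$ and $K_{u'}$ are not similar when $u\ne u'$.*

By (a), the bodies share every integral $\iint_{K\times K} f(|z-z'|)\,dz\,dz'$. These include the Riesz energies and the orientation-averaged scattering intensity.

**Corollary 1.** *For $d\ge3$, every Hausdorff neighbourhood of a convex body contains such a family, consisting of smooth convex bodies of positive curvature with the same chord length distribution.*

*Proof.* Smooth bodies of positive curvature are dense among convex bodies and form an open subset of $\mathcal C$. For $j\ge0$, the integral $\iint|z-z'|^j$ is a fixed multiple of the integral over all lines of the chord length to the power $j+d+1$ (Santaló, 1976, (14.25)). These moments determine the chord length distribution. □

*Some motivation*

We perturb a small piece of the boundary freely and cancel the effect by perturbing other pieces. The difficulty is that, at small distances, the first variation of the law is a smoothing operator, so it cannot cancel the quadratic errors.

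We therefore add a smooth *reference* bump at a point $p$, whose Fourier transform decays only slightly faster than every power. A boundary oscillation at distance $r$ from $p$ interferes with this bump and changes the density of $Y_K$ at $r$ in an invertible way. This second-order effect is usable only if the first-order effect of the oscillation is absent, which is where $d\ge3$ enters. Distances close to the diameter are out of reach of $p$ and are corrected by a first-order effect.

## 3. Hidden directions

Let $K\in\mathcal C$ have boundary $\Sigma$, outer normal $\nu$ and diameter $\Delta$. Put $\rho(z)=\max_{y\in K}|z-y|$. We identify tangent vectors and covectors.

**Definition 1.** A *foot* of $x\in\Sigma$ is a point $y\in\Sigma\setminus\{x\}$ whose normal line contains $x$; equivalently, $d_y|x-y|=0$. The foot *reveals* a tangent vector $\xi\neq0$ at $x$ if $x-y\in\operatorname{span}(\xi,\nu(x))$; equivalently, $d_x|x-y|\in\mathbb R\xi$. A non-zero tangent vector is *hidden* if no foot reveals it.

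The feet of $x$ stay uniformly away from $x$, so being hidden is an open condition on $(x,\xi,K)$. If two points are feet of each other, neither has a hidden vector. This applies to the endpoints of a diameter.

**Proposition 1.** *Every non-empty open subset of $\mathcal C$ contains a body with real analytic boundary for which there are $p\in\Sigma$, $r_0>0$ and a compact smooth arc $\Gamma\subset\Sigma$, issuing from an endpoint $x_*$ of a diameter, with the following properties.*

*(i) There is an open set $O\subset\Sigma$ such that, for $z\in\mathbb R^d$ near $\Gamma$, the function $|z-\cdot|$ has exactly one critical point $y(z)$ in $O$. This point is non-degenerate and is the unique farthest point of $K$ from $z$. The arcs $\Gamma$ and $\Gamma'=y(\Gamma)$ are disjoint and avoid $p$, and $\Gamma$ contains no foot of $p$.*

*(ii) Along $\Gamma\setminus\{x_*\}$, the function $\rho$ has non-zero derivative and decreases from $\Delta$ to a value below $r_0$. At these points $x$, the only foot revealing $d(\rho|_\Sigma)(x)$ is $y(x)$.*

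*(iii) There is a hidden vector at $p$. For every $r\in(0,r_0]$ there is $x\in\Sigma\setminus(\Gamma\cup\Gamma')$ with $|x-p|=r$ such that both $d_x|x-p|$ and $d_p|x-p|$ are hidden.*

*Proof.* Fix a finite atlas of the boundary. Mark a countable dense set of points, and at each of them a countable dense set of non-zero tangent vectors.

By the multijet transversality theorem (Golubitsky and Guillemin, 1973, Ch. II, Th. 4.13), the embeddings whose multijets are transverse to countably many given submanifolds form a residual set. In particular, a generic embedding has no configuration of $j$ distinct free points whose 1-jets satisfy a given semialgebraic condition of codimension greater than $jn$. Since $n\ge2$, we may assume the following.

1. The distance is a Morse function on $\Sigma\times\Sigma$ off the diagonal.
2. Marked vectors are hidden. Indeed, a revealing foot is one free point subject to $n+(n-1)$ conditions.
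3. If $x,x'$ are feet of each other, no other foot of $x$ reveals the first coordinate vector $\partial_1$ of a chart at $x$. Here three free points are subject to $2n+n+(n-1)$ conditions.
4. If $\xi_1,\xi_2$ are marked vectors at a marked point $p$, there are no points $x_1,x_2,y_1,y_2$, distinct from each other and from $p$, such that $|x_1-p|=|x_2-p|$ and, for $i=1,2$:
   - $x_i-p\in\operatorname{span}(\xi_i,\nu(p))$, which is $n-1$ conditions on $x_i$;
   - $\nu(x_i)$, $x_i-p$ and $x_i-y_i$ are linearly dependent, which is $n-1$ conditions on $(y_i,\nu(x_i))$;
   - $y_i$ is a foot of $x_i$, which is $n$ conditions on $\nu(y_i)$.

   The total codimension is $6n-3>4n$.

Let $[x_*,y_*]$ be a diameter. It is normal to $\Sigma$ at both ends, so each endpoint is the unique farthest point from the other. By property 1, the farthest point $y(z)$ is unique and non-degenerate for $z$ near either endpoint, and $\rho|_\Sigma$ has a non-degenerate maximum at $x_*$. The mixed Hessian of the distance is invertible because the two tangent planes are parallel. Hence $y|_\Sigma$ is a local diffeomorphism near both endpoints.

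Define $\Gamma$ by $\operatorname{grad}(\rho|_\Sigma)=s\,\partial_1$, $0\le s\le s_0$. For small $s_0$, the derivative of $\rho$ along $\Gamma$ is negative when $s>0$. By property 3, only $y(x)$ reveals $\partial_1$ at $x\in\Gamma$.

Choose a marked point $p$ close to $y_*$ with $p\notin\Gamma'$, $y(p)\notin\Gamma$ and $\rho(p)>\min_\Gamma\rho$. Take $r_0$ strictly between the last two numbers. This gives (i) and (ii).

For $s_0$ small and $p$ close to $y_*$, the function $|\cdot-p|^2$ is strictly concave along $\Gamma$ and strictly convex along $\Gamma'$. So each sphere centred at $p$ meets $\Gamma\cup\Gamma'$ in at most four points. Moreover, $p+r\nu(p)\notin K$ for all $r>0$. For small $r$ this follows from smoothness, and for the remaining $r$ from $K\subset B(x_*,\Delta)$.

Let $0<r\le r_0$. By connectedness, the sphere of radius $r$ about $p$ meets the interior of $K$. Moving from an interior point along a meridian towards the pole $p+r\nu(p)$, we must cross $\Sigma$. This works for an open set of meridians. We obtain infinitely many points $x_j\in\Sigma\setminus(\Gamma\cup\Gamma')$ on the sphere for which $d_p|x_j-p|$ is a non-zero multiple of a marked vector. By property 2 this vector is hidden, and $x_j$ is not a foot of $p$.

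Suppose that each $d_x|x_j-p|$ were revealed by a foot $y_j$. A line meets the sphere at most twice, so a given point is a foot of at most two of the $x_j$. We could then select two indices contradicting property 4. This proves (iii).

All these properties persist under small perturbations, with $x_*$ and $\Gamma$ defined by the same equations. For small $r$ in (iii), take $x$ on a curve leaving $p$ in a hidden direction. For the remaining $r$, use compactness and $d_x|x-p|\ne0$. Finally, approximate a defining function of $K$ by a polynomial. □

## 4. The interpoint distance distribution of a perturbed body

Fix $K$ as in Proposition 1. Let $d\omega$ be the uniform probability on $S^{n-1}\subset\mathbb R^n$, and put
$$E_k(z)=\int e^{-ik|z|\omega_1}\,d\omega .$$
We also write $E_k(r)$ when $|z|=r$. This kernel is entire in $z$, with $|E_k(z)|\le e^{|k||\operatorname{Im}z|}$. The function
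$$k\mapsto\iint_{K\times K}E_k(z-z')\,dz\,dz'=\mu(K)^2\,\mathbb E\,e^{-ikY_K\omega_1}$$
determines the even moments of $Y_K$, and hence its law. It is even, so we state estimates for $k\to+\infty$.

### 4.1. Function spaces

Put $\langle k\rangle=(9+k^2)^{1/2}$ and
$$A(k)=\exp\big(-(\log\langle k\rangle)^{3/2}\big),\qquad \lambda=k/(\log k)^4 .$$
The weight $A$ decays faster than every power, and $(k\partial_k)^jA=O(Ak^{o(1)})$. The mean value theorem gives:

- $A(l)=A(k)k^{o(1)}$ for $\lambda\le|l|\le Ck$;
- $A(k-l)\le C\langle l\rangle A(k)$ for $|l|\le|k|/2$;
- $A(k-l)\le A(k)\exp(C(\log\langle l\rangle)^{3/2})$ for all $k,l$.

For $j=1,2$, let $X^j_s$ be the Banach space of real functions on $\mathbb R$ with norm
$$\|f\|_{X^j_s}=\operatorname*{ess\,sup}_k\,|\hat f(k)|\,\langle k\rangle^sA(k)^{-j}.$$
It embeds continuously in every $C^N$.

We call $f$ *Gevrey* if $|\partial^\beta f|\le C^{|\beta|+1}|\beta|!^2$. A compactly supported Gevrey function has Fourier transform $O(e^{-c\sqrt{|k|}})$. By the inequalities above, multiplication by such a function is bounded on $X^j_s$, and $X^2_s$ is a Banach algebra for $s\ge0$. All cutoffs in space will be Gevrey.

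A family of functions depending on $k$ is *$\lambda$-regular* if $|\partial^\beta f|\le C^{|\beta|+1}|\beta|!^2\lambda^{|\beta|}$. A quantity is *negligible* if it is $O(A(k)^{5/2})$.

After dilation by $\lambda$, a $\lambda$-regular family is uniformly Gevrey. Uniform Gevrey bounds are preserved by products, compositions, and inverse and implicit functions (see Komatsu, 1979). We use this as follows. Suppose that $\Theta$ is bounded in $C^2$, that $b$ and $\nabla\Theta$ are $\lambda$-regular, and that $|\nabla\Theta|\ge c$ on a fixed compact set supporting $b$. Then, for $k'\ge k$,
$$\int e^{ik'\Theta}b=O\big(e^{-c'\sqrt{k/\lambda}}\big)=O\big(e^{-c'(\log k)^2}\big),\tag{1}$$
which is negligible. To see this, localize, take $\Theta$ as a coordinate and integrate by parts $j$ times. This gives the bound $(Cj^2\lambda/k)^j$, which we optimize in $j$.

Fix a smooth function $\vartheta$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $f^{\rm lo}$ be obtained from $f$ by the Fourier multiplier $\vartheta(|\xi|/\lambda)$, and put $f^{\rm hi}=f-f^{\rm lo}$. If $f$ is bounded in $X^j_s$, each fixed derivative of $f^{\rm lo}$ is $\lambda$-regular, and
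$$\sup|f^{\rm hi}|\le\|\widehat{f^{\rm hi}}\|_{L^1}=O\big(A(k)^jk^{1-s+o(1)}\big).\tag{2}$$

### 4.2. The perturbations

Fix $c_0>0$ with $3c_0<\min_\Gamma\rho$, so small that within distance $3c_0$ of each of its points $\Sigma$ is a graph of small slope.

Let $z:\Sigma\to\mathbb R^d$ be an embedding close to the inclusion. Whenever $D(x,x')\in\mathbb R^n$ has length $|z(x)-z(x')|$, we have
$$E_k(z(x)-z(x'))=\int e^{-ik\omega\cdot D(x,x')}\,d\omega .\tag{3}$$
For separated points we take $D=|z(x)-z(x')|e_1$. For nearby points we use graph coordinates and write $z(x)-z(x')=W(x-x')$, where $W$ is the mean of $dz$ on the segment $[x',x]$. We then take $D=(W^{T}W)^{1/2}(x-x')$, which is smooth across the diagonal.

*Patches.* We use two kinds of analytic coordinates $(t,s)\in\mathbb R\times\mathbb R^{n-1}$ on $\Sigma$.

- The *central patch* has graph coordinates over $T_p\Sigma$, centred at $p=0$, with $dt$ hidden at $p$.
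- For $r\in(0,r_0]$, take the point in Proposition 1(iii) as centre $(r,0)$, with coordinates such that $|x-p|=t+|s|^2$.

Consider the phase $\omega\cdot D$ as a function of $(\omega,s)$. On the unperturbed surface, with $x'=p$ and $t$ at its central value, it equals $\omega\cdot(0,s)+O(|s|^3)$ in the first case and $\omega_1(r+|s|^2)$ in the second. For small $s$ its only critical points are $(\pm e_1,0)$, and they are non-degenerate.

These two critical points persist when $t$, $x'$ and $z$ vary slightly. Denote the critical values by $\pm\Phi(t,x')$, and put $\varphi(t)=\Phi(t,p)$. At the centre, $\varphi'=1$, and $d_{x'}\Phi$ equals $-dt$ or $d_p|x-p|$, so it is hidden at $p$.

Choose a cutoff $\chi\ge0$ equal to $1$ near the centre. Take its support so small that on it the above description of the critical points holds, $1/2<\varphi'<2$, and $dt$ and $d_{x'}\Phi(t,p)$ are hidden. The support must avoid $\Gamma\cup\Gamma'$. The central support must lie within distance $c_0/4$ of $p$, and the others must avoid $p$ and its feet.

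Each patch has a *window*: a small open interval about $0$, or about $r$, whose closure consists of values $\varphi(t)$ with critical points interior to $\{\chi=1\}$. Finitely many windows $I_1,\dots,I_m$ cover $[0,r_0]$. Index $1$ denotes the central patch, and we take $I_1\subset(-c_0/2,c_0/2)$. The supports of $\chi_1,\dots,\chi_m$ contain no endpoint of a diameter. Hence $\rho<r_*$ on them for some $r_*\in(r_0,\Delta)$.

*Three more cutoffs.* By Proposition 1(i)–(ii) we can choose the following non-negative cutoffs, in this order. Their supports are disjoint from each other and from the patches.

- The cutoff $\chi'$ is supported in $O\setminus\Gamma$ and equals $1$ near $\Gamma'$.
- The cutoff $\chi_U\not\equiv0$ is supported off $\Gamma$, close to a point of $\Gamma$ where $\rho<r_0$. On its support $\rho<r_*$, and no point belongs to a pair of mutual feet.
- The cutoff $\chi_*$ is positive on a subarc of $\Gamma\setminus\{x_*\}$ on which $\rho$ covers an open interval $I_*\supset[r_0,r_*]$. Its support is a thin *tube*. On the tube, $\rho>2c_0$, and $d(\rho|_\Sigma)$ is non-zero and is revealed only by feet interior to $\{\chi'=1\}$.

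We also require the supports of $\chi_U$ and $\chi_*$ to avoid the feet of $p$.

*The reference.* In the central coordinates, put
$$\psi(x)=\int_{\mathbb R^n}A(|\xi|)\alpha(\xi)e^{i\xi\cdot x}\,d\xi .$$
Here $\alpha\geq0$ is smooth, even, zero near $0$, homogeneous of degree $0$ for $|\xi|\ge1$, and supported in a closed cone of vectors hidden at $p$. For $|\xi|\geq1$ it equals $1$ near all the directions $d_{x'}\Phi_i(t,p)$. Integration by parts in $\xi$ gives
$$|x|^j|\psi^{\rm hi}(x)|=O\big(A(k)k^{n-j+o(1)}\big),\qquad j\ge0.\tag{4}$$
Let $\chi_0=1$ near $p$, with support inside the central patch and disjoint from the other supports. Take this support so small that the $\Phi_i$ are defined on it, the cone is hidden on it, and the feet of its points avoid the supports of $\chi_2,\dots,\chi_m,\chi_*,\chi_U$.

*The perturbed bodies.* Off the tube, put $Z(x,h)=x+h\nu(x)$. Near the tube, let $Z(x,h)$ be the flow of $\nu-(\nu\cdot\nabla\rho)\nabla\rho$, with $\nu$ extended as the gradient of the signed distance. This field is analytic, points out of $K$ and preserves $\rho$. In both cases $Z$ is analytic, with Jacobian $J>0$. For a small displacement $v$, let $K(v)$ be the body bounded by $z_v(x)=Z(x,v(x))$.

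Let $M$ be an integer, to be fixed in Section 5. Our parameter is
$$q=(g_1,\dots,g_m,w,u),\qquad g_1\in X^1_{3M},\quad g_2,\dots,g_m\in X^1_{2M},\quad w\in X^2_0,\quad u\in\ell^2,$$
with $w=0$ on $[r_*,\infty)$. Define
$$v_q=\tau\chi_0\psi+\chi_1\,(g_1-Tg_1)(t)+\sum_{i\ge2}\chi_i\,g_i(t)+\chi_*\,w(\rho)+\chi_U\sum_ju_jx_1^j .\tag{5}$$
Here $T$ takes the Taylor polynomial of degree $4M$ at $0$, and $x_1$ is an analytic coordinate with $|x_1|\le1/2$ on the support of $\chi_U$.

We fix a small $\tau>0$ and keep $q$ in a small ball, so that the open geometric conditions above persist. All estimates will be uniform on this ball. In bounds of the form $k^C$, the exponent $C$ depends only on $d$, and not on $M$.

Let $v^{\rm lo}$ be obtained from (5) by replacing $\psi,g_i,w$ by their low parts, while keeping $Tg_1$ and the last term. Put $v^{\rm hi}=v-v^{\rm lo}$.

### 4.3. The first variation

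Let $\kappa$ be an even cutoff equal to $1$ on $[-c_0,c_0]$ and supported in $(-2c_0,2c_0)$. Put $B(k)=\frac12\int_{\mathbb R^d}E_k(z)\kappa(|z|)\,dz$ and
$$F(v)=\iint_{K(v)\times K(v)}E_k(z-z')\,dz\,dz'-2B(k)\mu(K(v)).$$
Define $H(q)$ by $\widehat{H(q)}(k)=F(v_q)-F(v_0)$. Two parameters with the same $H$ and the same volume give the same distance distribution.

The even distribution $H(q)$ is supported in $[-r_*,r_*]$. Indeed, $B$ is the Fourier transform of a measure on $[-2c_0,2c_0]$, and every point of $K(v_q)\triangle K(v_0)$ is within distance $r_*$ of all points of both bodies. Off the tube, this follows from $\rho<r_*$. On the tube, it holds because $Z$ preserves $\rho$, the function $w$ vanishes on $[r_*,\infty)$, and the boundary near the farthest points is unchanged.

Writing $K(v)$ as $K$ plus the signed region between $h=0$ and $h=v(x)$ shows that $F$ is holomorphic in $v$ for the sup norm. Its $j$-th derivative at real $v$ is $O(k^j)$. With $V_v(z)=\int_{K(v)}E_k(z-z')\,dz'-B(k)$, we have
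$$DF(v)\dot v=2\int_\Sigma V_v(z_v)\,J\,\dot v,\tag{6}$$
$$\tfrac12D^2F(v)(\dot v,\dot v)=\iint E_k(z_v(x)-z_v(x'))\,(J\dot v)(x)\,(J\dot v)(x')+\int_\Sigma\partial_h\big[V_v(Z)J\big]_{h=v}\,\dot v^2.\tag{7}$$
Split $V_v=V^{\rm near}+V^{\rm far}$ by inserting $\kappa(|z-z'|)$ and $1-\kappa(|z-z'|)$. The term $-B$ goes with $V^{\rm near}$.

**Lemma 1.** *Let $v$ be small in $C^2$ and bounded in every $C^j$.*

*(a) On $\partial K(v)$, both $V^{\rm near}$ and its gradient are $O(k^{-\infty})$. If $v$ and $dv$ are $\lambda$-regular, then $V^{\rm near}$ is negligible there.*

*(b) Let $d\Omega_z$ be the signed solid angle form of $\partial K(v)$ seen from $z$. Then*
$$V^{\rm far}(z)=\sum_\pm\int_\Sigma e^{\pm ik|z-z_v(y)|}\,b_\pm(|z-z_v(y)|,k)\,d\Omega_z(y).\tag{8}$$
*The functions $b_\pm(r,k)$ vanish for $r\le c_0$. For bounded $r$ they are uniformly Gevrey in $r$, and all $\partial_r^j(k\partial_k)^lb_\pm$ are bounded.*

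*Proof.* (a) Let $\theta(r)$ be the solid angle of the part of the sphere of radius $r$ about $z$ that lies in $K(v)$. Parametrize the normal section at $z$ in a tangent direction $\omega$ by the signed distance $r$ from $z$. The elevation angle of the chord satisfies $\epsilon(-r,\omega)=-\epsilon(r,-\omega)$. Hence
$$\theta(r)-\theta(0)=|S^{n-1}|\int\!\!\int_0^{\epsilon(r,\omega)}\cos^{n-1}\sigma\,d\sigma\,d\omega$$
extends to a smooth odd function. It is $\lambda$-regular under the second hypothesis, since the chord direction is a normalized mean of tangent vectors of the section.

Thus $f=r\kappa(r)(\theta(r)-\theta(0))$ is even, and $V^{\rm near}=\int_0^\infty E_k(r)f(r)r^{n-1}dr$. The operator $\mathcal L=\partial_r^2+(n-1)r^{-1}\partial_r$ satisfies $\mathcal LE_k=-k^2E_k$. From $f'(r)/r=\int_0^1f''(\sigma r)\,d\sigma$ we get $\sup|\mathcal L^jf|\le n^j\sup|f^{(2j)}|$. Repeated integration by parts gives both bounds on $V^{\rm near}$.

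The gradient is $-\int_{\partial K(v)}E_k\,\kappa\,\nu$. It is $O(k^{-\infty})$ because the phase in (3) is non-stationary in $x'$.

(b) By the divergence theorem, $V^{\rm far}=\int G_k(|z-z_v(y)|)\,d\Omega_z(y)$, where
$$G_k(r)=\int_0^rE_k(\sigma)\sigma^n(1-\kappa(\sigma))\,d\sigma .$$
The decomposition of a Bessel function into Hankel functions gives $E_k(\sigma)=\sum_\pm e^{\pm ik\sigma}e_\pm(k\sigma)$, with $e_\pm$ bounded and holomorphic on $\{\operatorname{Re}>1\}$. Take
$$b_\pm(r,k)=\int_0^r e^{\mp ik\eta}\big[e_\pm(k\sigma)\sigma^n(1-\kappa(\sigma))\big]_{\sigma=r-\eta}\,d\eta .$$
The bounds follow from Cauchy's estimates, since $k\partial_k$ acts on the exponential as $\eta\partial_\eta$. □

Write $f^{\rm ev}(r)=f(r)+f(-r)$ and $\gamma=n+\frac12$.

**Lemma 2.** *For $v=v_q$, the quantity $F(v^{\rm lo})-F(0)+DF(v^{\rm lo})v^{\rm hi}$ differs negligibly from the Fourier transform of*
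$$\Lambda(w)=\sum_{j\ge1}\big(S_j(w^j)\big)^{\rm ev},\qquad S_jf(r)=\int(t-r)_+^{\gamma-1}m_j(t,r)f(t)\,dt .$$
*The kernels $m_j$ do not depend on $q$ and are supported in a fixed compact subset of $\{r>c_0\}$. For some constant $C_1$, the functions $C_1^{-j}m_j$ are uniformly Gevrey. Moreover, $m_1(t,t)>0$ on $I_*$.*

*Proof.* We evaluate (6) at $\sigma v^{\rm lo}$, $0\le\sigma\le1$, in the directions $v^{\rm lo}$ and $v^{\rm hi}$. The near part is negligible by Lemma 1.

Each of these two directions is a superposition, with bounded total mass, of the waves
$$\chi_ie^{i\xi t},\qquad\chi_0e^{i\xi\cdot x}\ \ (\xi\in\operatorname{supp}\alpha),\qquad\chi_*e^{i\xi\rho},$$
and of Gevrey multiples of $\chi_1$ and $\chi_U$, for which we put $\xi=0$. Insert such a wave and (8) into (6). At a stationary point in $(x,y)$, the point $y$ would be a foot of $x$ revealing the direction of the wave. When $\xi=0$, the two points would be mutual feet.

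Our choices exclude this unless $x$ is in the tube and $y$ is interior to $\{\chi'=1\}$. Elsewhere, compactness bounds the gradient of the phase below by $c(k+|\xi|)$, and (1) applies.

It remains to treat the part of (8) with weight $\chi'(y)$, for $z$ near the tube. The boundary is unperturbed on the support of $\chi'$. So this part is the fixed function $\int_0^\infty E_k(r)f_z(r)\,dr$, where
$$f_z(r)=r^n(1-\kappa(r))\int_{|z-y|>r}\chi'(y)\,d\Omega_z(y).$$
By Proposition 1(i), $f_z$ is Gevrey for $r<\rho(z)$. By the analytic Morse lemma, near $r=\rho(z)$ it is $(\rho(z)-r)_+^{n/2}$ times a positive analytic function of $(z,r)$.

The variable $\omega_1$ has density $c_n(1-\omega_1^2)^{(n-3)/2}$. Hence $\int E_kf_z$ is the Fourier transform of
$$\tilde f_z(r)=c_n\int_{|r|}^\infty f_z(\sigma)\sigma^{2-n}(\sigma^2-r^2)^{(n-3)/2}\,d\sigma .$$
This function is Gevrey for $|r|<\rho(z)$. Near $|r|=\rho(z)$ it equals $(\rho(z)-|r|)_+^{\gamma-1}$ times a positive analytic function. Multiplying it by a narrow cutoff $\kappa_1(\rho(z)-|r|)$, with $\kappa_1=1$ near $0$, changes its Fourier transform negligibly. Define
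$$\Lambda(w)(r)=2\int_\Sigma\int_0^{\chi_*(x)w(\rho(x))}\kappa_1(\rho(x)-|r|)\,\tilde f_{Z(x,h)}(r)\,J\,dh\,dx .$$
Since $\rho(Z(x,h))=\rho(x)$, the integrand is analytic in $h$. Expanding in $h$ and integrating over the level sets of $\rho$ gives the stated series.

We have shown that the quantity in the lemma is $\hat\Lambda(w^{\rm lo})+D\hat\Lambda(w^{\rm lo})w^{\rm hi}$ up to a negligible error. This differs from $\hat\Lambda(w)$ by $O(\sup|w^{\rm hi}|^2)$, which is negligible by (2). □

### 4.4. The second variation

Let $\Pi_k$ be the Fourier multiplier $\beta(\xi/k)$, where $\beta\in C_c^\infty(\mathbb R\setminus\{0\})$ is even and equals $1$ on $[1/4,4]$. With $z=z_{v_q}$, define the interference between the reference and patch $i$ by
$$\widehat{L_i(q)g}(k)=2\tau\iint E_k(z(x)-z(x'))\,(J\chi_i)(x)\,\Pi_kg(t)\,(J\chi_0\psi^{\rm hi})(x')\,dx\,dx'.\tag{9}$$
Expressions such as (9), defined for large $k$, are cut off smoothly for bounded $k$ and extended evenly.

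**Lemma 3.** *We have $L_ig=(\ell_ig)^{\rm ev}$, where*
$$\widehat{\ell_ig}(k)=\int e^{-ik\varphi_i(t)}a_i(t,k)\,\Pi_kg(t)\,dt,\qquad a_i(t,-k)=\overline{a_i(t,k)} .$$
*All $\partial_t^j(k\partial_k)^la_i$ are $O(A(k)k^{1-n+o(1)})$, and each derivative in $q$ costs at most a further factor $k$. When $\varphi_i(t)$ is near $\overline{I_i}$, we have $|a_i|\ge A(k)k^{1-n-o(1)}$.*

*Proof.* Insert (3), and split the $\omega$-integral by a smooth partition of unity that separates $e_1$ from $-e_1$ and is symmetric under $\omega\mapsto-\omega$. The two parts are complex conjugates.

We use stationary phase with parameters (Hörmander, 1983, Section 7.7). Integrating the first part in $(\omega,s)$ leaves
$$k^{1-n}\int e^{-ik\Phi_i(t,x')}\,b(t,x',k)\,\chi_0(x')\psi^{\rm hi}(x')\,dx' .$$
Here $b$ is a classical symbol of order $0$. Its leading coefficient does not vanish when $x'=p$ and $\varphi_i(t)$ is near $\overline{I_i}$.

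Now insert the Fourier integral of $\psi^{\rm hi}$. Since $d_{x'}\Phi_i\ne0$, frequencies with $|\xi|/k$ very small or very large contribute $O(A(k)k^{-\infty})$. For the others put $\xi=k\eta$. The phase $\eta\cdot x'-\Phi_i(t,x')$ has the single critical point $x'=0$, $\eta=d_{x'}\Phi_i(t,p)$, which is non-degenerate. Every derivative of the amplitude in $t$, $x'$, $\eta$ and $\log k$ is $O(A(k)k^{o(1)})$. A second application of stationary phase gives the symbol bounds and
$$a_i(t,k)=k^{1-n}\Big[(2\pi)^nb(t,p,k)\,A\big(k|d_{x'}\Phi_i(t,p)|\big)+O\big(A(k)k^{-1+o(1)}\big)\Big].$$
The lower bound follows. Differentiating (9) in $q$ produces an integral of the same kind with at most one more factor $k$. □

Fix an even cutoff $\zeta_0$ equal to $1$ on $[-c_0/2,c_0/2]$ and supported in $(-c_0,c_0)$.

**Proposition 2.** *There is an integer $N_0$, depending only on $d$, such that*
$$H(q)=\sum_iL_i(q)g_i+\Lambda(w)+R(q),\tag{10}$$
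*where, near $q=0$, the map $R$ is $C^1$ into $X^2_{3M-N_0}$ and $\zeta_0R$ is $C^1$ into $X^2_{4M-N_0}$.*

*Proof.* By Taylor's formula, (2) and (4),
$$F(v)=F(v^{\rm lo})+DF(v^{\rm lo})v^{\rm hi}+\tfrac12D^2F(v)(v^{\rm hi},v^{\rm hi})+O(A^3k^C).$$
Subtract the same formula for $q=0$. By Lemma 2, the first two terms contribute $\hat\Lambda(w)$, up to a negligible error. We sort the quadratic terms using (7).

*Small terms.* Terms containing $w^{\rm hi}$ are negligible. Terms containing two of the $g_i^{\rm hi}$ are $O(A^2k^{C-4M})$.

*Terms containing $\psi^{\rm hi}$ twice.* On the support of $\chi_0$ we have $v_q-v_0=O(|x|^{4M})$. By (4), the double integrals in (7) for $q$ and for $0$ differ by $O(A^2k^{C-4M})$.

In the single integral, the near part is $O(A^2k^{-\infty})$ by Lemma 1(a). So is the part of (8) with $y$ near the supports of $\chi_2,\dots,\chi_m,\chi_*,\chi_U$, because these contain no foot of $x$. In the rest of (8) the boundary at $y$ is unperturbed, so $q$ enters only through $v_q(x)$. By (4), the difference is again $O(A^2k^{C-4M})$.

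*Mixed terms.* In the double integral, these are (9) with $g_i^{\rm hi}$ in place of $\Pi_kg_i$. The difference of these two functions has no frequencies with $|\xi|/k\in[1/4,4]$. By Lemma 3, (2) and non-stationary phase, it contributes $O(A^2k^{-\infty})$.

In the single integral, only $g_1$ meets the reference. It gives the term
$$\widehat{N(q)}(k)=2\tau\int\partial_h\big[V_v(Z)J\big]_{h=v}\,\chi_0\psi^{\rm hi}\,\chi_1g_1^{\rm hi}.$$

We conclude that $R=N+R_0$ with $\widehat{R_0(q)}(k)=O(A^2k^{C-4M})$.

*Derivatives of $R_0$.* Fix $k$ and a unit vector $q'$. The function $\sigma\mapsto\widehat{R_0(q+\sigma q')}(k)$ is holomorphic and $O(k^C)$ on the disc $|\sigma|<1/k$, by the defining formulas for $F,\Lambda,L_i,N$. On the real diameter it is $O(\varepsilon)$, where $\varepsilon=A^2k^{C-4M}$.

In each half-disc, the harmonic measure of the diameter at $\sigma$ is $1-O(k|\sigma|)$. Also $\log(1/\varepsilon)=o(k)$. The two-constants theorem therefore gives the bound $O(\varepsilon)$ on $|\sigma|\le k^{-2}$. By Cauchy's estimates, the first two derivatives in $q$ are $O(k^4\varepsilon)$. Taylor's formula, applied at each $k$, shows that $R_0$ is $C^1$ into $X^2_{4M-N_0}$.

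*The term $N$.* By (2) and (4), $\hat N$ and its first two derivatives in $q$ are $O(A^2k^{C-3M})$. Its near part is $O(A^2k^{-\infty})$. The same holds for the derivatives of the near part, by interpolation with the bounds $O(A^2k^{C_j})$ on derivatives of order $j$.

By (8), the far part and its first two derivatives in $q$ are superpositions of functions $e^{-ikr}b(k)$ with
$$|r|\ge c_0,\qquad b^{(j)}=O(A^2\langle k\rangle^{C-j})\quad\text{for all }j.$$
Multiplication by $\zeta_0$ turns such a Fourier transform into
$$\frac{e^{-ikr}}{2\pi}\int\hat\zeta_0(\eta)e^{i\eta r}\,b(k-\eta)\,d\eta .$$
Expand $b$ about $k$ to order $j$. The polynomial terms integrate to zero, because $\zeta_0$ vanishes near $r$. The remainder is $O(A^2\langle k\rangle^{C-j})$. Thus $\zeta_0N$ is $C^1$ into every $X^2_s$. □

## 5. The identifiability problem

We first invert the leading terms of (10). We enlarge $N_0$ if necessary, still depending only on $d$, and assume $N_0\ge\gamma$.

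**Lemma 4.** *(a) Given $s$ and $s'$, there are linear operators $P_i(q)$ on the functions of $X^2_s$ supported in $\overline{I_i}$ such that*
$$P_i(q):X^2_s\to X^1_{s-N_0},\qquad \ell_i(q)P_i(q)-\mathrm{Id}:X^2_s\to X^2_{s'}$$
*are bounded and depend on $q$ in a $C^1$ way.*

*(b) Let $s\ge\gamma$. The map $\Lambda$ is analytic near $0$ from $X^2_{s-\gamma}$ to $X^2_s$. On functions supported in a given compact subset of $I_*\cap(-\infty,r_*]$ there is a bounded linear operator $Q:X^2_s\to X^2_{s-\gamma}$ such that $Qf=0$ on $[r_*,\infty)$ and $S_1Q-\mathrm{Id}$ is bounded into $X^2_{s+1}$.*

*Proof.* (a) Drop the index $i$. Let $\zeta=1$ near $\overline I$, with support where the lower bound of Lemma 3 holds. Write $\tilde a(r,k)=a(t,k)/\varphi'(t)$ for $r=\varphi(t)$.

Given an integer $N$, we construct for large $|l|$ a function $b(r,l)$, supported in $\operatorname{supp}\zeta$, such that
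$$\sum_{j<N}\frac{(-i\partial_r)^j}{j!}\big[b\,\partial_l^j\tilde a\big]=\frac{\zeta(r)}{2\pi}+O(|l|^{-N+o(1)}).\tag{11}$$
Start with $b=\zeta/(2\pi\tilde a)$, and repeatedly subtract the error divided by $\tilde a$. By Lemma 3, each step improves the error by a factor $|l|^{-1+o(1)}$. All symbol derivatives of $b$ are $O(|l|^{n-1+o(1)}/A(l))$, and $b(r,-l)=\overline{b(r,l)}$.

For a large constant $k_1$, define
$$Pf=\int_{|l|\ge k_1}\hat f(l)\,\Pi_l\big[e^{il\varphi}b(\varphi,l)\big]\,dl .$$
Only frequencies $|l|\asymp|\xi|$ contribute to $\widehat{Pf}(\xi)$. This gives the stated bound for $P$ and for its first two derivatives in $q$, with a loss independent of $N$.

On the Fourier side, the kernel of $\ell P$ vanishes unless $|k|\asymp|l|$. In that range $A(k)/A(l)=k^{o(1)}$. Since $\beta=1$ near the range of $\varphi'$, the multipliers $\Pi_k,\Pi_l$ can be removed with error $O(k^{-\infty})$. What remains is
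$$\int e^{i(l-k)r}\,\tilde a(r,k)\,b(r,l)\,dr .$$
For $k,l$ of opposite signs this is $O(k^{-\infty})$. For equal signs, expand $\tilde a$ about $k=l$ to order $N$ and integrate by parts. By (11), the kernel is $\hat\zeta(k-l)/2\pi+O(k^{-N+o(1)})$.

Outside the range $|k|\asymp|l|$, we have $\hat\zeta(k-l)=O(e^{-c\sqrt{|k|+|l|}})$. So $\ell P$ is multiplication by $\zeta$, up to an operator gaining $N-2$ orders.

The first four derivatives in $q$ of the error kernel are $O(k^C)$. By interpolation, the first two are $O(k^{C-N/2})$. Taking $N$ large proves (a).

(b) We have
$$\int(t-r)_+^{\gamma-1}m_j(t,r)e^{-ikr}dr=e^{-ikt}\big[c_\gamma m_j(t,t)(1-ik)^{-\gamma}+\langle k\rangle^{-\gamma-1}\tilde m_j(t,k)\big],$$
where $c_\gamma>0$ and the $C_1^{-j}\tilde m_j$ are compactly supported and uniformly Gevrey in $t$. So the norm of $S_j:X^2_{s-\gamma}\to X^2_s$ is $O(C_1^j)$. Since $X^2_{s-\gamma}$ is a Banach algebra, $\Lambda$ is analytic near $0$.

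Let $\zeta$ be supported in $I_*$ and equal to $1$ near the given compact set. Put
$$Qf=\frac{\zeta(t)}{c_\gamma m_1(t,t)}\,(1-\partial)^\gamma f .$$
The operator $(1-\partial)^{-1/2}$ is an average of the translates $f(t+\eta)$ with $\eta>0$. Hence $(1-\partial)^\gamma$ preserves vanishing on $[r_*,\infty)$.

Up to an operator gaining one order, $S_1Q=(1-\partial)^{-\gamma}\zeta(1-\partial)^\gamma$. This differs from multiplication by $\zeta$ by another such operator, because
$$|(1-ik)^{-\gamma}(1-il)^\gamma-1|\le C\langle k-l\rangle^{\gamma+1}/\langle k\rangle .\qquad□$$

*Proof of Theorem 1.* A linear map close to the identity makes the eigenvalues of the covariance matrix of the uniform distribution on $K_0$ distinct. Replacing $\mathcal U$ by a non-empty open subset, we may assume that they are distinct throughout $\mathcal U$.

Choose $K\in\mathcal U$ by Proposition 1, and put $M=2N_0+1$. Take $\tau$ and the ball of parameters so small that every $K(v_q)$ lies in $\mathcal U$.

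*Step 1: the space of errors.* Let $\mathcal Y$ be the Banach space of even functions $e$, supported in $[-r_*,r_*]$, with norm
$$\|e\|_{X^2_{2M+N_0}}+\|\zeta_0e\|_{X^2_{3M+N_0}} .$$
Define $\mathcal Y^+$ by raising both indices by one; they then equal $3M-N_0$ and $4M-N_0$. The inclusion $\mathcal Y^+\subset\mathcal Y$ is compact. Indeed, the fixed support makes the Fourier transforms of a bounded set equicontinuous, and the extra order controls their tails.

*Step 2: a Fredholm equation.* The intervals $I_1,\dots,I_m,I_*$ cover $[0,r_*]$. Choose cutoffs $\zeta_1,\dots,\zeta_m,\zeta_*$ supported in them, with $\sum_i\zeta_i^{\rm ev}+\zeta_*^{\rm ev}=1$ on $[-r_*,r_*]$. For small $(e,u)\in\mathcal Y\times\ell^2$, define $q=q(e,u)$ by
$$w=Q(\zeta_*e),\qquad g_i=P_i(q)(\zeta_ie),\quad i=1,\dots,m,$$
with $s'=4M$ in Lemma 4(a). Since $\zeta_1e=\zeta_1\zeta_0e$, the right-hand sides lie in the required spaces. Their derivative in $(g_1,\dots,g_m)$ vanishes at $e=0$. The implicit function theorem therefore gives a $C^1$ solution with $q(0,0)=0$.

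By Proposition 2 and Lemma 4,
$$\Psi(e,u):=H(q(e,u))=e+\big[\Lambda(Q\zeta_*e)-(\zeta_*e)^{\rm ev}\big]+\tilde R(e,u).$$
The bracket is a $C^1$ map into $X^2_{2M+N_0}$, supported in $c_0\le|r|\le r_*$. So it is $C^1$ into $\mathcal Y$. Its derivative at $0$ maps into $\mathcal Y^+$.

The term $\tilde R$ is $C^1$ for the norm of $\mathcal Y^+$. It is supported in $[-r_*,r_*]$ because all the other terms are. Hence $\Psi$ is $C^1$ into $\mathcal Y$, with $\Psi(0,0)=0$, and $D_e\Psi(0,0)$ is the identity plus a compact operator.

*Step 3: reduction to finitely many equations.* Let $\pi$ be a bounded projection onto the range of $D_e\Psi(0,0)$. Its kernel is finite-dimensional. Restrict $e$ to a closed complement of $\ker D_e\Psi(0,0)$. The implicit function theorem gives a $C^1$ map $u\mapsto e(u)$ with $\pi\Psi(e(u),u)=0$.

Write $K_u=K(v_{q(e(u),u)})$. These sets depend continuously on $u$ in $\mathcal C$. They are distinct, because on the support of $\chi_U$ the displacement is the last term of (5).

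Let $G(u)$ list $\Psi(e(u),u)\in\ker\pi$, the moments of $K_u$ of order at most two, and the given features. This is a $C^1$ map from a ball of $\ell^2$ into a finite-dimensional space. Near a point where its rank is maximal, the rank is constant. The level set through that point is therefore locally a $C^1$ submanifold $\mathcal M$ of finite codimension. On $\mathcal M$, both $H$ and the volume are constant, as are the features. This proves (a).

*Step 4: the shapes are different.* The bodies $K_u$, $u\in\mathcal M$, have the same volume, centroid and covariance matrix. A similarity between two of them must therefore belong to the group of $2^d$ isometries generated by the reflections in the principal hyperplanes.

Choose $u_0\in\mathcal M$ for which $K_{u_0}$ has the fewest symmetries. For $u,u'\in\mathcal M$ near $u_0$, continuity shows that any element of this finite group taking $K_u$ to $K_{u'}$ is a symmetry of $K_{u_0}$. In particular, every symmetry of $K_u$ is a symmetry of $K_{u_0}$. By minimality the two symmetry groups coincide.

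So a similarity from $K_u$ to $K_{u'}$ maps $K_u$ to itself, and $u=u'$. Parametrizing a neighbourhood of $u_0$ in $\mathcal M$ by the unit ball of $\ell^2$ completes the proof. □

## 6. Discussion

Any classifier based on the interpoint distance density and on a fixed finite list of features is constant on infinite-dimensional families of different shapes. For $d\ge3$, such families occur arbitrarily close to every smooth template. Within $\mathcal C$, an identifiability condition of the kind sought by Berrendero et al. (2016) can therefore hold only on a class with empty interior. Positive curvature, strict bounds on the reach and absence of symmetry are all insufficient.

Theorem 1 is a density statement. It does not say that every body, or a generic body, is ambiguous. The ball, for instance, is identified, because the law of $Y_K$ gives the volume and the diameter and the isodiametric inequality applies. The bodies we construct are $C^\infty$, and we make no claim about real analytic ones. Finally, the proof does not cover the plane, where every tangent direction is revealed by a farthest point.
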